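# Hybrid Projection Algorithms for Closed Asymptotically Strict Quasi-ϕ-Pseudocontractions: Generic Tolerances and a Sharp Growth Condition

Claude

*Autonomous unpublished manuscript*

**Abstract.** Qin, Wang, and Cho proved that a hybrid projection algorithm converges strongly for closed asymptotically strict quasi-ϕ-pseudocontractions which are uniformly asymptotically regular and have a bounded fixed point set. We show that, in uniformly convex and smooth spaces, the same algorithm needs no asymptotic regularity for almost every tolerance sequence in an explicit family. The exceptional set has Hausdorff dimension zero. A deterministic rule for the tolerances also works, and one additional real variable removes the boundedness assumption. For arbitrary admissible tolerances in an infinite dimensional space $L^q$, $1<q<\infty$, a nondecreasing bound $O(L_n)$ on the Lipschitz constants of the iterates guarantees convergence if and only if $\sum L_n^{-\max\{2,q\}}=\infty$.

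## 1. Introduction

Throughout, $E$ is a real Banach space, $C$ is a nonempty closed convex subset of $E$, and $F(T)$ is the fixed point set of a mapping $T:C\to C$. When $E$ is smooth, $J$ denotes its normalized duality mapping and
$$\phi(x,y)=\|x\|^2-2\langle x,Jy\rangle+\|y\|^2 .$$

The asymptotically nonexpansive mappings of Goebel and Kirk [1] and the strict pseudocontractions of Browder and Petryshyn [2] both belong to the class of asymptotically strict pseudocontractions. For this class, Kim and Xu [3] obtained a strongly convergent hybrid algorithm in Hilbert spaces. Qin, Wang, and Cho [4] introduced a Banach space counterpart. A mapping $T$ is an *asymptotically strict quasi-ϕ-pseudocontraction* if $F(T)\ne\emptyset$ and, for some $\kappa\in[0,1)$ and some nonnegative sequence $\mu_n\to0$,
$$\phi(p,T^nx)\le(1+\mu_n)\phi(p,x)+\kappa\phi(x,T^nx),\quad \forall x\in C,\ p\in F(T),\ n\ge1. \tag{1.1}$$
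Using the shrinking projection method of Takahashi, Takeuchi, and Kubota [5], they established the following result. The remaining terms are explained in Section 2.

**Theorem QWC.** *Suppose that $E$ is uniformly convex and smooth, and that $T$ is closed, uniformly asymptotically regular, and satisfies (1.1) with $F(T)$ nonempty and bounded. Given $x_0\in E$, put $M_n=\sup_{p\in F(T)}\phi(p,x_n)$ and*
$$\begin{gathered}C_1=C,\qquad x_n=\Pi_{C_n}x_0,\\ C_{n+1}=\{u\in C_n:(1-\kappa)\phi(x_n,T^nx_n)\le2\langle x_n-u,Jx_n-JT^nx_n\rangle+\mu_nM_n\}.\end{gathered}\tag{$\Upsilon$}$$
*Then $x_n\to\Pi_{F(T)}x_0$.*

Later work has treated mappings in the intermediate sense, spaces with the Kadec-Klee property, and Bregman distances; see, for example, [6–9]. To our knowledge, these results control the passage from $T^nx_n-x_n\to0$ to a fixed point by asymptotic regularity or by a continuity condition that is uniform in $n$. Such a condition is restrictive, since (1.1) does not compare $T^nx$ with $T^ny$. For algorithms that use $T$ itself instead of its powers, closedness is known to be enough; see Zhou and Gao [10] and Bauschke, Chen, and Wang [11].

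The purpose of this paper is to determine how much regularity (Υ) requires. Inequality (1.1) remains true when $\{\mu_n\}$ is replaced by a larger null sequence $\{\nu_n\}$. We call any such $\{\nu_n\}$ a *tolerance sequence*. For closed $T$ satisfying (1.1), we prove the following.

1. If $E$ is uniformly convex and smooth and $F(T)$ is bounded, then (Υ) converges to $\Pi_{F(T)}x_0$ with the tolerances $\mu_n+\omega_n\varepsilon_n$ for all $\omega\in\{0,1\}^{\mathbb N}$ outside a null set of Hausdorff dimension zero. No regularity is assumed. The sequence $\{\varepsilon_n\}$ depends only on $E$, while the exceptional set may depend on all the data. A deterministic rule gives the same conclusion in a larger class of spaces.
2. After one real variable is added to the algorithm, these statements hold for unbounded $F(T)$ as well.
3. Every tolerance sequence works under a divergent series condition (G), which is weaker than both uniform asymptotic regularity and equicontinuity of the iterates.
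4. In infinite dimensional $L^q$ spaces, $1<q<\infty$, condition (G) yields the exact threshold for nondecreasing bounds on the Lipschitz or Hölder constants of $T^n$. In particular, asymptotic regularity cannot simply be deleted from Theorem QWC, even for Lipschitz quasinonexpansive mappings in a Hilbert space.

We identify the limit of the iterates through the intersection of the shrinking sets, as Kimura and Takahashi do in [12]. The notion of a null step is borrowed from bundle methods, and the additional variable is the usual epigraph device of convex optimization. Madariaga [13] studies a stochastic Haugazeau method with randomly activated operators; here only the scalar tolerance is varied. Our counterexample uses the Lipschitz retraction of Benyamini and Sternfeld [14].

## 2. Preliminaries

The functional $\phi$ satisfies
$$(\|x\|-\|y\|)^2\le\phi(x,y)\le(\|x\|+\|y\|)^2,\tag{2.1}$$
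$$\phi(x,y)=\phi(x,z)+\phi(z,y)+2\langle x-z,Jz-Jy\rangle.\tag{2.2}$$
Let $E$ be reflexive, strictly convex, and smooth. The generalized projection $\Pi_Cx$ of Alber [15] is the unique minimizer of $\phi(\cdot,x)$ on $C$. It is the point $z\in C$ characterized by
$$\langle u-z,Jz-Jx\rangle\ge0,\quad\forall u\in C.\tag{2.3}$$

A space has the *Kadec-Klee property* if $y_n\rightharpoonup x$ and $\|y_n\|\to\|x\|$ imply $y_n\to x$. It is *locally uniformly convex* if $\|y_n\|\to\|x\|$ and $\|x+y_n\|\to2\|x\|$ imply $y_n\to x$. We work under the following hypothesis, which every uniformly convex and smooth space satisfies.

**(H)** $E$ is reflexive and smooth. In addition, either $E$ is locally uniformly convex, or $E$ is strictly convex and both $E$ and $E^*$ have the Kadec-Klee property.

A mapping $T$ is *closed* if $u_n\to u$ and $Tu_n\to v$ imply $Tu=v$. It is *uniformly asymptotically regular* if $\|T^{n+1}x-T^nx\|\to0$ uniformly on bounded subsets of $C$. We use the convention $\inf\emptyset=\infty$.

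**Definition 2.1.** For $z\in C$ and $\varepsilon>0$, put
$$A_n(z,\varepsilon)=\{x\in C:\|x-z\|<\varepsilon,\ \|T^nx-z\|<\varepsilon\},$$
$$\gamma_n(z,\varepsilon)=\min\bigl\{1,\ \inf\{\phi(y,x):x\in A_n(z,\varepsilon),\ y\in A_{n+1}(z,\varepsilon)\}\bigr\}.$$
We say that $T$ satisfies **(G)** if, for every $z\in C\setminus F(T)$, there is $\varepsilon>0$ such that $\sum_n\gamma_n(z,\varepsilon)=\infty$.

For a uniformly convex and smooth space, define
$$\Delta(s)=\inf\{\phi(x,y):\|x\|,\|y\|\le1,\ \|x-y\|\ge s\},\quad s>0.$$
Kamimura and Takahashi [16] showed that, for bounded sequences in such a space, $\phi(x_n,y_n)\to0$ implies $x_n-y_n\to0$. Thus $\Delta$ is positive. It is also nondecreasing, and homogeneity gives
$$\phi(x,y)\ge R^2\Delta(\|x-y\|/R),\quad \|x\|,\|y\|\le R,\ x\neq y.\tag{2.4}$$
We fix a sequence $\{\varepsilon_n\}$ such that
$$\varepsilon_n\to0,\qquad\varepsilon_n\ge1/n,\qquad\text{and for each }c>0,\ \ \Delta(c\varepsilon_n)\ge1/n\text{ for all large }n.\tag{2.5}$$
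One choice is $\varepsilon_n=\sqrt{s_n}+1/n$, where $s_n=\inf\{s:\Delta(s)\ge1/n\}\to0$.

**Lemma 2.2.** *In $L^q$, $1<q<\infty$, there is $c_q>0$ such that $\Delta(s)\ge c_qs^r$, where $r=\max\{2,q\}$. Hence $\varepsilon_n=n^{-b}$ satisfies (2.5) for $0<b<1/r$.*

*Proof.* Let $\|x\|,\|y\|\le1$. Put $w=(x+y)/2$, $h=(x-y)/2$, and $A^2=(\|x\|^2+\|y\|^2)/2$. Since $\|w\|^2\ge\|y\|^2+\langle x-y,Jy\rangle$, we have $\phi(x,y)\ge2(A^2-\|w\|^2)$. For $q\le2$, the inequality of Ball, Carlen, and Lieb [17] states that $(q-1)\|h\|^2\le A^2-\|w\|^2$. For $q\ge2$, Clarkson's inequality [18] gives $\|h\|^q\le A^q-\|w\|^q\le\frac q2(A^2-\|w\|^2)$. □

**Lemma 2.3.** *Assume (H). If $x_n\to x$ and $\phi(x_n,y_n)\to0$, then $y_n\to x$.*

*Proof.* By (2.1), $\|y_n\|\to\|x\|$, and therefore $\langle x,Jy_n\rangle\to\|x\|^2$. We may assume that $x\ne0$.

In the locally uniformly convex case, $\|x+y_n\|\|y_n\|\ge\langle x+y_n,Jy_n\rangle\to2\|x\|^2$, and the conclusion follows.

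In the other case, every weak cluster point $f$ of $\{Jy_n\}$ satisfies $\|f\|\le\|x\|$ and $\langle x,f\rangle=\|x\|^2$. Hence $f=Jx$, and the Kadec-Klee property of $E^*$ gives $Jy_n\to Jx$. It follows that $\langle y_n,Jx\rangle\to\|x\|^2$. Strict convexity now gives $y_n\rightharpoonup x$, and the Kadec-Klee property of $E$ gives $y_n\to x$. □

**Lemma 2.4.** *Let $E$ be smooth and $T$ closed. Then (G) holds if each $z\in C\setminus F(T)$ has a neighborhood $V$ in $C$ for which one of the following is true.*

*(i) $\liminf_n\sup_{x\in V}\|T^{n+1}x-T^nx\|=0$.*

*(ii) A subsequence of $\{T^n\}$ is equicontinuous at $z$.*

*(iii) $E$ is uniformly convex, and $\|T^nx-T^ny\|\le L_n\|x-y\|^\alpha$ on $V$, where $0<\alpha\le1$, $L_n>0$, and $\sum_n\min\{1,\Delta(cL_n^{-1/\alpha})\}=\infty$ for all $c>0$.*

*Proof.* Since $T$ is closed and $Tz\ne z$, there is $\eta>0$ such that $\|Tu-z\|\ge\eta$ whenever $u\in C$ and $\|u-z\|<\eta$. Take $\varepsilon\le\eta/2$ so small that all the sets $A_n=A_n(z,\varepsilon)$ lie in $V$. For $x\in A_n$ we have $\|T^{n+1}x-z\|\ge\eta$. Consequently,
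$$\|T^{n+1}x-T^nx\|\ge\eta/2,\qquad\|T^{n+1}x-T^{n+1}y\|\ge\eta/2\quad\forall y\in A_{n+1}.$$
Under (i), infinitely many $A_n$ are empty. Under (ii), for sufficiently small $\varepsilon$, one of $A_n$ and $A_{n+1}$ is empty for infinitely many $n$. In both cases $\gamma_n=1$ infinitely often. Under (iii), we get $\|x-y\|\ge(\eta/(2L_{n+1}))^{1/\alpha}$, and (2.4) applies. □

**Example 2.5.** On the Hilbert space $\ell_2\oplus\mathbb R$, let $B$ be the linear operator with $Be_k=\sqrt{(k+1)/k}\,e_{k+1}$ on $\ell_2$ and $B=-I$ on $\mathbb R$. Put $T0=0$ and $Tx=\|x\|Bx/\|Bx\|$ for $x\ne0$. Since $B$ has no positive eigenvalue, $F(T)=\{0\}$, and (1.1) holds with $\kappa=\mu_n=0$.

We have $T^nx=\|x\|B^nx/\|B^nx\|$ and $\|x\|\le\|B^nx\|\le\sqrt{n+1}\,\|x\|$. Hence $T^n$ is $(1+2\sqrt{n+1})$-Lipschitz, and (iii) holds. At $z=(0,1)$, condition (i) fails because $T^nz=(-1)^nz$. Condition (ii) fails as well, as the points $(n^{-1/2}e_1,1)$ show.

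Finally, we equip $\{0,1\}^{\mathbb N}$ with the fair coin measure and the metric $2^{-\min\{n:\omega_n\ne\omega_n'\}}$. A set is called *negligible* if it has measure zero, is meager, and has Hausdorff dimension zero.

**Lemma 2.6.** *The set $Z=\{\sigma\in\{0,1\}^{\mathbb N}:\sum_n\sigma_n/n<\infty\}$ is negligible.*

*Proof.* Fix $0<\delta<1/2$. By Kronecker's lemma, $Z$ is contained in the union of the closed sets
$$Z_N=\{\sigma:\sigma_1+\dots+\sigma_n\le\delta n\text{ for all }n\ge N\}.$$
For $n\ge N$, the set $Z_N$ is covered by at most $2^{nH(\delta)}$ cylinders of length $n$, where $H(\delta)<1$ is the binary entropy. Thus $Z_N$ has measure zero, is nowhere dense, and has dimension at most $H(\delta)$. Let $\delta\to0$. □

## 3. Main Results

Given $x_0\in E$ and a tolerance sequence $\{\nu_n\}$, consider the algorithm
$$\begin{gathered}D_1=\{(u,t)\in C\times\mathbb R:\phi(u,x_0)\le t\},\\ (x_n,t_n)=\operatorname{argmin}\{\phi(u,x_0)+t:(u,t)\in D_n\},\\ D_{n+1}=\{(u,t)\in D_n:(1-\kappa)\phi(x_n,T^nx_n)\le2\langle x_n-u,Jx_n-JT^nx_n\rangle+\nu_nM_n(t)\}.\end{gathered}\tag{3.1}$$
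One of the following two choices is used throughout the run:

**(A)** $M_n(t)=\sup_{p\in F(T)}\phi(p,x_n)$, provided that $F(T)$ is bounded;

**(B)** $M_n(t)=1+2t+2(\|x_0\|+\|x_n\|)^2$.

Under (A), the new constraints do not involve $t$. Hence $t_n=\phi(x_n,x_0)$, and (3.1) is exactly (Υ) with $\nu_n$ in place of $\mu_n$. Choice (B) requires no information about $F(T)$. In both cases each step adds one affine constraint.

**Theorem 3.1.** *Let $E$ satisfy (H), and let $T:C\to C$ be a closed asymptotically strict quasi-ϕ-pseudocontraction with $\kappa$ and $\{\mu_n\}$ as in (1.1). Let $x_0\in E$, and use (B), or use (A) if $F(T)$ is bounded. Then (3.1) is well defined, and $\{x_n\}$ converges strongly to $\Pi_{F(T)}x_0$ in each of the following cases.*

*(a) $E$ is uniformly convex and $\nu_n=\mu_n+\omega_n\varepsilon_n$, where $\{\varepsilon_n\}$ satisfies (2.5) and $\omega\in\{0,1\}^{\mathbb N}$ lies outside a negligible set. This set may depend on $T$, $x_0$, and the other data.*

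*(b) The tolerances are chosen by the following rule. Start with $j=1$. At step $n$, if*
$$(1-\kappa)\phi(x_n,T^nx_n)\le(\mu_n+1/j)M_n(t_n),\tag{3.2}$$
*take $\nu_n=\mu_n+1/j$ and increase $j$ by one. Otherwise take $\nu_n=\mu_n$.*

*(c) $T$ satisfies (G), and $\{\nu_n\}$ is any tolerance sequence.*

*Proof.* In all three cases $\nu_n\ge\mu_n$ and $\nu_n\to0$. Write $y_n=T^nx_n$ and $\Phi(u,t)=\phi(u,x_0)+t$. The proof has six steps, of which the first four apply to every tolerance sequence.

*Step 1. The set $F(T)$ is closed and convex.*

By (2.2), inequality (1.1) is equivalent to
$$(1-\kappa)\phi(x,T^nx)\le2\langle x-p,Jx-JT^nx\rangle+\mu_n\phi(p,x).\tag{3.3}$$
Let $x$ be a convex combination of two fixed points. Taking the same combination of the two inequalities (3.3) cancels the pairings, so $\phi(x,T^nx)\to0$. By Lemma 2.3, $T^nx\to x$. Since $T(T^nx)\to x$ and $T$ is closed, $Tx=x$. Closedness of $F(T)$ follows directly from that of $T$.

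*Step 2. The algorithm is well defined, and $(p,\phi(p,x_0))\in D_n$ for all $p\in F(T)$ and $n\ge1$.*

The function $\Phi$ is continuous and convex, and its sublevel sets in $D_1$ are bounded. It is strictly convex in $u$ and strictly increasing in $t$. Therefore it has a unique minimizer on each nonempty closed convex subset of $D_1$.

For $p\in F(T)$ we have $\phi(p,x_n)\le M_n(\phi(p,x_0))$. This is clear under (A). Under (B), it follows from (2.1) and $\|p\|\le\|x_0\|+\phi(p,x_0)^{1/2}$. By (3.3), the point $(p,\phi(p,x_0))$ satisfies every new constraint. Induction completes this step.

*Step 3. The sequence $\{x_n\}$ converges to a point $z\in C$. If $z\in F(T)$, then $z=\Pi_{F(T)}x_0$.*

Put $v_n=\Phi(x_n,t_n)$. Minimality gives $2\langle u-x_n,Jx_n-Jx_0\rangle+t-t_n\ge0$ on $D_n$. Together with (2.2), this yields
$$\phi(u,x_n)\le\Phi(u,t)-v_n,\quad\forall(u,t)\in D_n.\tag{3.4}$$
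Let $(z,t_\infty)$ minimize $\Phi$ on $\bigcap_nD_n$. The sequence $\{v_n\}$ is nondecreasing and bounded above by $\Phi(z,t_\infty)$, so $\{(x_n,t_n)\}$ is bounded. Any of its weak cluster points belongs to $\bigcap_nD_n$. Weak lower semicontinuity of $\Phi$ therefore gives $v_n\to\Phi(z,t_\infty)$.

Now (3.4) and Lemma 2.3 show that $x_n\to z$. Inequality (3.4) also gives
$$\phi(x_{n+1},x_n)\le v_{n+1}-v_n,\qquad\sum_n(v_{n+1}-v_n)<\infty.\tag{3.5}$$
Finally, for every $p\in F(T)$,
$$2\phi(z,x_0)\le\Phi(z,t_\infty)\le\Phi(p,\phi(p,x_0))=2\phi(p,x_0).$$
This proves the second assertion.

*Step 4. We have $\phi(x_n,y_n)\to0$ and $y_n\to z$.*

For a fixed $p\in F(T)$, (1.1) and (2.1) give
$$(\|y_n\|-\|p\|)^2\le(1+\mu_n)\phi(p,x_n)+\kappa(\|x_n\|+\|y_n\|)^2.$$
Since $\kappa<1$, the sequence $\{y_n\}$ is bounded. From $(x_{n+1},t_{n+1})\in D_{n+1}$ we obtain
$$(1-\kappa)\phi(x_n,y_n)\le2\langle x_n-x_{n+1},Jx_n-Jy_n\rangle+\nu_nM_n(t_{n+1}).\tag{3.6}$$
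The right side tends to zero, and Lemma 2.3 applies.

*Step 5. In cases (b) and (c), $z\in F(T)$.*

We first record two consequences of $z\notin F(T)$, which hold for every tolerance sequence: there is $m>0$ such that, for all large $n$,
$$M_n(t_n)\ge m,\qquad(1-\kappa)\phi(x_n,y_n)>\nu_nM_n(t_n).\tag{3.7}$$
The first inequality is immediate under (B). Under (A), fix $p\in F(T)$. If $M_n\to0$ along a subsequence, then $\phi(p,x_n)\to0$ along it, and Lemma 2.3 gives $z=p$, which is excluded.

Suppose that the second inequality fails at $n$. Then $(x_n,t_n)\in D_{n+1}$, so the step is null: $x_{n+1}=x_n$. Hence $Ty_n=y_{n+1}$. If this happened infinitely often, Step 4 and the closedness of $T$ would give $Tz=z$. This proves (3.7).

Now assume that $z\notin F(T)$. In case (b), the second inequality in (3.7) shows that (3.2) holds only finitely often. Thus $j$ is eventually constant. But then $\phi(x_n,y_n)\to0$ and $M_n(t_n)\ge m$ force (3.2) for all large $n$, a contradiction.

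In case (c), fix any $\varepsilon>0$. Steps 3 and 4 show that $x_n\in A_n(z,\varepsilon)$ for all large $n$. For these $n$ we have $\gamma_n(z,\varepsilon)\le\phi(x_{n+1},x_n)$. By (3.5), $\sum_n\gamma_n(z,\varepsilon)<\infty$, contrary to (G).

*Step 6. In case (a), the set of $\omega$ for which $z\notin F(T)$ is negligible.*

Call the index $n$ *shallow* if
$$(1-\kappa)\phi(x_n,y_n)\le(\mu_n+\varepsilon_n)M_n(t_n).$$
Whether $n$ is shallow depends only on $\omega_1,\dots,\omega_{n-1}$. Put $\sigma_n=\omega_n$ if $n$ is shallow, and $\sigma_n=1-\omega_n$ otherwise. The map $\omega\mapsto\sigma$ permutes the cylinders of each length. It is therefore a measure preserving isometry of $\{0,1\}^{\mathbb N}$ onto itself. By Lemma 2.6, it suffices to prove that $z\notin F(T)$ implies $\sigma\in Z$.

Fix such an $\omega$, and let $n$ be large with $\sigma_n=1$. If $n$ were shallow, we would have $\omega_n=1$, contrary to (3.7). Thus $n$ is not shallow, and $\nu_n=\mu_n$. Let $\beta\in\{0,2\}$ be the slope of $M_n(\cdot)$. Then (3.6) and (3.7) give
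$$m\varepsilon_n<2\langle x_n-x_{n+1},Jx_n-Jy_n\rangle+\beta\mu_n(t_{n+1}-t_n).$$
We have $t_{n+1}-t_n=v_{n+1}-v_n+\phi(x_n,x_0)-\phi(x_{n+1},x_0)$, and $\phi(\cdot,x_0)$ is Lipschitz on bounded sets. Hence there is $c>0$, independent of $n$, such that
$$\|x_{n+1}-x_n\|+(v_{n+1}-v_n)\ge2c\varepsilon_n.$$
One possibility is that $v_{n+1}-v_n\ge c\varepsilon_n\ge c/n$. Otherwise $\|x_{n+1}-x_n\|\ge c\varepsilon_n$. In that case, with $R>\sup_k\|x_k\|$, relations (3.5), (2.4), and (2.5) give
$$v_{n+1}-v_n\ge R^2\Delta(c\varepsilon_n/R)\ge R^2/n .$$
Thus $\min\{c,R^2\}\,\sigma_n/n\le v_{n+1}-v_n$ for all large $n$. By (3.5), $\sigma\in Z$. □

**Remark 3.2.** By Lemma 2.4(i), Theorem QWC is contained in case (c) with choice (A). Under (B) we even have $1+\phi(p,x_n)\le M_n(\phi(p,x_0))$. With this choice, the proof therefore remains valid when an additive error $\mu_n$ is included on the right of (1.1), as is done for mappings in the intermediate sense.

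We next show that the growth allowed by Lemma 2.4(iii) is optimal.

**Theorem 3.3.** *Let $E$ be an infinite dimensional space $L^q$, $1<q<\infty$, and put $r=\max\{2,q\}$. Let $0<\alpha\le1$, and let $\{L_n\}$ be positive and nondecreasing. The following statements are equivalent.*

*(i) $\sum_nL_n^{-r/\alpha}=\infty$.*

*(ii) Whenever $T:C\to C$, $\kappa$, and $\{\mu_n\}$ satisfy (1.1), $F(T)$ is nonempty and bounded, and*
$$\|T^nx-T^ny\|\le KL_n\|x-y\|^\alpha,\quad\forall x,y\in C,\ n\ge1,\tag{3.8}$$
*for some constant $K$, algorithm (Υ) converges strongly to $\Pi_{F(T)}x_0$ for every $x_0\in E$.*

*If (i) fails, there is a counterexample to (ii) in which $C$ is bounded, $T$ is Lipschitz, $F(T)=\{0\}$, and $\kappa=\mu_n=0$.*

*Proof.* The implication (i) ⇒ (ii) follows from Lemmas 2.2 and 2.4(iii) and Theorem 3.1(c).

Assume that (i) fails. On a bounded set $C$, a self-mapping with Lipschitz constant $O(L_n^{1/\alpha})$ has $\alpha$-Hölder constant $O(L_n)$. We may therefore assume that $\alpha=1$. Moreover, $E$ contains an isometric copy of $\ell_q$, and the functional $\phi$ of a subspace is the restriction of that of the whole space. So it suffices to work in $\ell_q$.

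We first prescribe the points $x_n$ and $y_n$, and then construct $T$ with $T^nx_n=y_n$. Below, $K$ denotes constants that do not depend on any index.

*Step 1. Choice of scales.*

Choose $\Lambda>0$ so that the numbers $\theta_m=(\Lambda L_m)^{-r}$ have sum at most $2^{-r}$. Define
$$d_0=1,\qquad d_k^r=\sum_{m=1}^k\theta_md_{k-m}^r\quad(k\ge1).$$
By induction, $0<d_k\le1/2$ for $k\ge1$. Also $\sum_{k=0}^Nd_k^r\le1+2^{-r}\sum_{k=0}^Nd_k^r$. Hence
$$\sum_kd_k^r<\infty,\qquad \frac{d_{k-m}}{d_k}\le\Lambda L_m\quad(1\le m\le k).\tag{3.9}$$
Put $h_j=d_j+d_{j+1}$ for $j\ge1$. Partition $\mathbb N$ into finite intervals $I_i$ such that the numbers
$$\pi_i=\Bigl(\sum_{j\in I_i}h_j^2\Bigr)^{q/2}$$
have a finite sum. For $q\ge2$, take singletons. For $q<2$, use $\sum h_j^2<\infty$ to arrange that $\sum_{j\in I_i}h_j^2\le2^{-i}$ for $i\ge2$.

*Step 2. Choice of $x_n$ and $y_n$.*

Let $\Omega$ be the disjoint union of the cubes $\{-1,1\}^{I_i}$, where the $i$th cube carries the uniform measure of total mass $\pi_i$. The space $X=L^q(\Omega)$ is isometric to $\ell_q$. Put $q'=q/(q-1)$. For $j\in I_i$, let $\rho_j$ be the $j$th coordinate function on the $i$th cube, extended by zero, and set
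$$\lambda_j=h_j\pi_i^{-1/q},\qquad f_j=\pi_i^{-1/q'}\rho_j.$$
Then $\sum_{j\in I_i}\lambda_j^2=1$, and $f_j$ has norm one in $X^*$.

For $s\in\{-1,0,1\}^{\mathbb N}$, put $g_s=1+\sum_js_j\lambda_j\rho_j$. The inequalities of Jensen and Khintchine show that $\|g_s\|_{q'}$ is bounded above and away from zero, uniformly in $s$. With $\psi(\xi)=|\xi|^{q'-1}\operatorname{sgn}\xi$, the unit vector in the direction of $J^{-1}g_s$ is
$$w_s=\psi(g_s)/\|g_s\|_{q'}^{q'-1}.$$
We claim that, for some $c\in(0,1]$,
$$\langle w_s,f_j\rangle=0\ \text{ if }s_j=0,\qquad s_j\langle w_s,f_j\rangle\ge ch_j\ \text{ if }s_j\ne0.\tag{3.10}$$
Indeed, let $j\in I_i$ and $W=1+\sum_{l\in I_i\setminus\{j\}}s_l\lambda_l\rho_l$. Writing $\mathbb E$ for the average over the $i$th cube, we have
$$\langle\psi(g_s),f_j\rangle=\tfrac12\pi_i^{1/q}\,\mathbb E\bigl[\psi(W+s_j\lambda_j)-\psi(W-s_j\lambda_j)\bigr].$$
This vanishes for $s_j=0$ and is odd in $s_j$. Let $s_j=1$. If $q\ge2$, then $W=\lambda_j=1$, and the average is at least $\lambda_j$. If $q<2$, then $\psi$ is increasing, $\psi'\ge1$ on $[1,\infty)$, and $W\ge1$ on at least half of the cube. The average is then at least $\lambda_j/2$. Since $\pi_i^{1/q}\lambda_j=h_j$, this proves (3.10).

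Define $x_n,y_n\in X$ by
$$Jx_n=1-\sum_{j\ge n}\lambda_j\rho_j,\qquad Jy_n=Jx_n+2\lambda_n\rho_n.\tag{3.11}$$
Changing the sign of the $n$th coordinate preserves the measure, so $\|x_n\|=\|y_n\|$. Put $a_n=x_n/\|x_n\|$ and $b_n=y_n/\|y_n\|$. Then
$$\|a_n-a_k\|\ge c\max\{d_n,d_k\}\quad(k\ne n),\qquad\|a_n-tb_k\|\ge cd_n/2\quad(k\ge1,\ 0\le t\le1).\tag{3.12}$$
For the first estimate, let $k<n$ and apply (3.10) with $f_k$ and $f_{n-1}$. The second is clear for $t\le1/2$. For $t>1/2$, apply (3.10) with $f_n$ when $k\ge n$, and with $f_{n-1}$ when $k<n$.

*Step 3. Construction of an auxiliary mapping $S$.*

Let $Y$ be the $\ell_q$ space with unit vectors $e_{n,k}$, $1\le k<n$, and let $U=\ell_q$. We identify the ambient space with $E=(X\oplus Y\oplus U)_q$. Denote the coordinate projections by $P_X,P_Y,P_U$, and the coefficient of $e_{n,k}$ in $x$ by $x(n,k)$. Put also $e_{n,0}=b_n$.

By [14], the unit sphere of an infinite dimensional normed space is a Lipschitz retract of its closed unit ball. After rescaling, we obtain a Lipschitz mapping $Q$ from $U$ onto its unit sphere such that $Q(v)=v/\|v\|$ for $\|v\|\ge1/2$. Put $u(x)=Q(P_Ux)$.

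Define functions $\tau_{n,k}:E\to[0,1]$, $1\le k\le n$, by
$$\tau_{n,n}(x)=\Bigl(1-\frac{4\|x-a_n\|}{cd_n}\Bigr)_+,$$
$$\tau_{n,k}(x)=\min\Bigl\{1,\ \frac1{d_k}\bigl(x(n,k)-\|P_Xx+P_Yx-x(n,k)e_{n,k}\|\bigr)_+\Bigr\}\quad(k<n).$$
Each $\tau_{n,k}$ is $(K/d_k)$-Lipschitz.

At most one of these functions is positive at any point. For two functions of the first kind, this follows from (3.12). If $\tau_{n,k}(x)>0$ with $k<n$, then $x(n,k)$ exceeds $\|P_Xx\|$ and the modulus of every other $Y$-coordinate. This excludes every other function of the second kind. It also excludes those of the first kind, since $\tau_{l,l}(x)>0$ implies $\|P_Xx\|>7/8$ and $\|P_Yx\|<1/8$.

Set $Sx=-u(x)$ if all the functions vanish at $x$, and
$$Sx=-(1-td_{k-1})u(x)+td_{k-1}e_{n,k-1}\quad\text{if }t=\tau_{n,k}(x)>0.$$

*Step 4. The iterates of $S$.*

Let $v$ be a unit vector of $U$. At $w=(1-td_j)v+td_je_{n,j}$, where $1\le j<n$ and $0<t\le1$, we have $\tau_{n,j}(w)=t$. We also have $u(w)=v$, because $d_j\le1/2$. At $w=(1-t)v+tb_n$, where $0\le t\le1$, all the functions vanish, by (3.12) and $P_Yw=0$. In particular, $Sv=-v$.

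Consequently, if $t=\tau_{n,k}(x)>0$ and $u=u(x)$, then
$$S^mx=\begin{cases}(-1)^m(1-td_{k-m})u+td_{k-m}e_{n,k-m},&1\le m\le k,\\[2pt](-1)^{m-k}Q\bigl((-1)^k(1-t)u\bigr),&m>k.\end{cases}\tag{3.13}$$
If all the functions vanish at $x$, then $S^mx=(-1)^mu(x)$. Every orbit thus reaches the unit sphere of $U$, where $S=-I$. Hence $S$ has no fixed point. Taking $k=m=n$ and $t=1$ in (3.13), we obtain
$$S^na_n=b_n.\tag{3.14}$$

Fix $m$. For arbitrary $x\in E$, let $G_{n,k}(x)$ be the right side of (3.13), with $t=\tau_{n,k}(x)$ and $u=u(x)$, minus $(-1)^mu(x)$. Then $G_{n,k}$ vanishes wherever $\tau_{n,k}$ does, and
$$S^m=(-1)^mu(\cdot)+\sum_{n,k}G_{n,k}.$$
For $m\le k$, the Lipschitz constant of $G_{n,k}$ is at most $K(1+d_{k-m}/d_k)$. For $m>k$, it is at most $K(1+1/d_k)$, and $1/d_k\le\Lambda L_k\le\Lambda L_m$. By (3.9), both bounds are $O(L_m)$. At any two given points, at most two terms of the sum are nonzero. Therefore $S^m$ is $KL_m$-Lipschitz.

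*Step 5. Construction of $T$.*

Put $|x|=\|P_Xx\|+\|P_Yx\|+\|P_Ux\|$. Then $\|x\|\le|x|\le3\|x\|$, and $|Sx|=1$ for every $x$. Define
$$T0=0,\qquad Tx=\|x\|\frac{S(x/|x|)}{\|S(x/|x|)\|}\quad(x\ne0).$$
Then $\|Tx\|=\|x\|$ and $Tx/|Tx|=S(x/|x|)$. It follows that $F(T)=\{0\}$, and that (1.1) holds with $\kappa=\mu_n=0$. Moreover,
$$T^mx=\|x\|N_m(x),\qquad N_m(x)=\frac{S^m(x/|x|)}{\|S^m(x/|x|)\|}.$$
Normalization is Lipschitz on $\{w:\|w\|\ge1/3\}$, and $\bigl|x/|x|-y/|y|\bigr|\le2|x-y|/|y|$. Hence, for nonzero $x$ and $y$,
$$\|T^mx-T^my\|\le\|x-y\|+\|y\|\,\|N_m(x)-N_m(y)\|\le KL_m\|x-y\|.$$
The same bound is clear if one of the points is zero. Let $C$ be a closed ball centered at $0$ that contains all the points $x_n$. Then $T(C)\subset C$ and (3.8) holds. By (3.14), $T^nx_n=y_n$.

*Step 6. Failure of the algorithm.*

Take $x_0=x_1$. We show by induction that (Υ), with $\kappa=\mu_n=0$, produces the points (3.11) and the sets
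$$C_n=\{u\in C:\langle u,f_j\rangle\ge0\text{ for all }j<n\}.$$
This is true for $n=1$. By (2.2), the constraint added at step $n$ is $\phi(u,y_n)\le\phi(u,x_n)$. Since $\|y_n\|=\|x_n\|$, it reduces by (3.11) to $\langle u,f_n\rangle\ge0$.

Furthermore, $Jx_{n+1}-Jx_0=\sum_{j\le n}\lambda_j\rho_j$ is a positive combination of $f_1,\dots,f_n$. By (3.10), these functionals all vanish at $x_{n+1}$. Hence (2.3) gives $x_{n+1}=\Pi_{C_{n+1}}x_0$, and the induction is complete.

Since $\inf_n\|x_n\|>0$, the sequence $\{x_n\}$ does not converge to $\Pi_{F(T)}x_0=0$. □

**Remark 3.4.** The mapping just constructed satisfies none of the conditions of Lemma 2.4 at the limit of $\{x_n\}$, but cases (a) and (b) of Theorem 3.1 apply to it. It also shows that the exceptional set in case (a) can be nonempty: here that set contains $\omega=(0,0,\dots)$.

We close with the Hilbert space form of these results, where $\phi(x,y)=\|x-y\|^2$ and $\Pi_C$ is the metric projection $P_C$.

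**Corollary 3.5.** *Let $C$ be a nonempty closed convex subset of a real Hilbert space $H$. Let $T:C\to C$ be closed and satisfy (1.1), with $F(T)$ nonempty and bounded. Given $x_0\in H$, put $M_n=\sup_{p\in F(T)}\|p-x_n\|^2$ and*
$$\begin{gathered}C_1=C,\qquad x_n=P_{C_n}x_0,\\ C_{n+1}=\{u\in C_n:(1-\kappa)\|x_n-T^nx_n\|^2\le2\langle x_n-u,x_n-T^nx_n\rangle+\nu_nM_n\}.\end{gathered}$$

*(i) If $\nu_n=\mu_n+\omega_nn^{-1/3}$ and the $\omega_n\in\{0,1\}$ are independent fair coin tosses, then $x_n\to P_{F(T)}x_0$ with probability one.*

*(ii) If $T^n$ is $L_n$-Lipschitz with $L_n>0$ and $\sum_nL_n^{-2}=\infty$, then $x_n\to P_{F(T)}x_0$ for every tolerance sequence. This includes the case $L_n=O(\sqrt{n\log(n+1)})$.*

*If $H$ is infinite dimensional, then for every $\delta>0$ the conclusion of (ii) can fail with $L_n=O(n^{1/2+\delta})$.*

*Proof.* Apply Theorem 3.1 with choice (A), together with Lemmas 2.2 and 2.4. The last assertion is Theorem 3.3 with $q=2$ and $\alpha=1$. □
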